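\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reasoning Backwards in Nonconvex Games:\\ A Level $-1$ Gradient Play Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Pavel showed that, for small step sizes, level $k$ gradient play converges as $k\to\infty$ to a semi-proximal point method (SPPM). They also showed that SPPM converges locally in nonconvex-nonconcave zero-sum games, at a rate that improves with the interaction between the players. We make this rate global, and we reach large step sizes by running the recursion through negative levels. We then determine the gradient complexity of strongly interacting games. Suppose that the diagonal Hessian blocks of the costs have norm at most $\ell$ and that the mixed blocks have singular values in $[\sigma,\beta]$. If $\sigma>\ell$, a method built on level $-1$ finds the unique stationary point, from any start, with $O(\kappa\log(1/\epsilon))$ gradients, where $\kappa=\beta/(\sigma-\ell)$. The game may be general-sum and nonlinearly coupled, and neither convexity nor a Lipschitz Hessian is assumed. For $\kappa\ge2$ the bound is optimal up to a universal constant, even among randomized methods. The threshold is exact: the complexity is of order $1/\epsilon$ when $\sigma=\ell$, and at least exponential in the dimension when $\sigma<\ell$.
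\end{abstract}

\section{Introduction}

Adversarial training and multi-agent learning lead to games with nonconvex costs, on which simultaneous gradient steps may cycle or diverge. One remedy is to let each player anticipate the other. In the level $k$ gradient play (Lv.$k$ GP) of Liu and Pavel \cite{LP}, a level $k$ player takes a gradient step against a level $k-1$ opponent.

Two theorems support that method. Let $L$ bound the Lipschitz constants of the players' gradients. By \cite[Theorem 4.1]{LP}, if the step size satisfies $\eta<1/(2L)$, the levels converge to an implicit update called SPPM. By \cite[Theorem 5.1]{LP}, if $\eta<1/L$, then SPPM for $\min_\theta\max_\phi f$ converges locally to a stationary point at which
\begin{equation}\label{eq:LP}
\frac{\max\{\nm{I-\eta\nabla_{\theta\theta}f}^2,\ \nm{I+\eta\nabla_{\phi\phi}f}^2\}}{1+\eta^2\lambda_{\min}(\nabla_{\theta\phi}f\,\nabla_{\phi\theta}f)}<1,
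\end{equation}
and the left side is the rate.\footnote{We take $\nabla_{\theta\phi}f$ square and $\lambda_{\min}$ to be the least eigenvalue. The proof in \cite{LP} uses the least nonzero one, which is not valid for singular interaction: for $f=\theta_1\phi_1$ on $\R^2\times\R^2$ the second coordinates never move.} Their global results are limited to bilinear and quadratic games.

The denominator in \eqref{eq:LP} helps most when $\eta$ is large, but then the levels need not converge. Our starting observation is that a strong interaction makes the recursion invertible, so that it can be run backwards. The contributions are as follows.

(i) We define negative levels and show that they converge to SPPM for every $\eta>1/\sigma$. Positive and negative levels together cover exactly the step sizes for which SPPM is well defined on our class of games (Theorem \ref{thm:levels}).

(ii) We prove a global inequality for SPPM whose local limit is \cite[Theorem 5.1]{LP}. For an averaged form of SPPM, the rate \eqref{eq:LP} with uniform Hessian bounds holds globally without any loss (Theorems \ref{thm:sppm} and \ref{thm:avg}).

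(iii) Our main result, Theorem \ref{thm:main}, is an explicit first-order method that solves nonconvex general-sum games globally with $O(\frac{\beta}{\sigma-\ell}\log\frac1\epsilon)$ gradients whenever $\sigma>\ell$. It extends to any number of players.

(iv) We prove lower bounds for randomized algorithms which show that both this complexity and the condition $\sigma>\ell$ are optimal (Theorem \ref{thm:lower}).

\section{Related Works}

\paragraph{Predictive updates.} Competitive gradient descent \cite{SA} is the linearization of SPPM. Mirror-prox \cite{Nem} and the method of Cevher et al.\ \cite{CPSS} approximate a proximal step by a forward contraction, as Lv.$k$ GP does. They use steps of order $1/L$ and assume convexity-concavity.

\paragraph{Convergence through interaction.} The closest global results are compared in Table \ref{tab}. Abernethy, Lai and Wibisono \cite{ALW} study zero-sum games with the same three parameters as ours, under the further assumptions of a Lipschitz Hessian and bounded gradients. Their ``sufficiently bilinear'' condition is $\sigma^2>2\ell\beta$ in the worst case. Their Lemma 4.3 extends the analysis to $\sigma>\ell$, but the resulting bound for Hamiltonian gradient descent is at least of order $\kappa^2\log(1/\epsilon)$.

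Grimmer et al.\ \cite{GLWM} and Hajizadeh et al.\ \cite{HLG} prove linear convergence of damped proximal point and extragradient methods under \emph{interaction dominance}, which makes the saddle envelope convex-concave. Other methods assume that the $L$-Lipschitz game operator satisfies $\ip{F(x)-F(y)}{x-y}\ge-\varrho\nm{F(x)-F(y)}^2$ with $\varrho L<1/2$ \cite{LK} or $\varrho L<1$ \cite{AKW}. Neither hypothesis covers our class. The zero-sum game $\sigma\theta\phi-\frac\ell2(\theta^2+\phi^2)$ is not interaction dominant for $\sigma\le\sqrt2\,\ell$, and for $\sigma>\ell$ it has $\varrho L=\ell/(\sigma-\ell)$. The general-sum game in which both costs equal $\sigma\theta\phi$ has $\varrho L=1$ although $\ell=0$.

\begin{table}[h]
\centering\small
\caption{Guarantees under Assumption \ref{as}, with $\kappa=\beta/(\sigma-\ell)$. The third column is needed for the cited analysis to cover all games of the indicated type.}\label{tab}
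\begin{tabular}{llll}
\toprule
Method & Scope & Requirement & Work\\
\midrule
SPPM \cite{LP} & zero-sum, local & $\sigma^2-\ell^2>2\ell\beta$ & implicit steps\\
Inexact Halpern \cite{AKW} & zero-sum, global & $\sigma>2\ell$ & gradients\\
Damped proximal point \cite{GLWM} & zero-sum, global & $\sigma>\sqrt2\,\ell$ & proximal steps\\
Hamiltonian descent \cite{ALW} & zero-sum, global & $\sigma>\ell$, Lipschitz Hessian & $\kappa^2\log\frac1\epsilon$ or more\\
Theorem \ref{thm:main} & general-sum, global & $\sigma>\ell$ & $\kappa\log\frac1\epsilon$ gradients\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Optimal rates.} Rates that make optimal use of $\sigma>0$ are known for bilinear games \cite{Az,Ib} and for convex-concave games with bilinear coupling \cite{KB}. Derezi\'nski, Epperly and Meyer \cite{DEM} and Shamir \cite{Sh} prove randomized $\kappa\log(1/\epsilon)$ lower bounds for linear systems. Our lower bound must in addition respect the three block constraints.

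\paragraph{Borrowed techniques.} Lemma \ref{lem:lv2} adapts the mirror-prox analysis \cite{Nem}. Our inner merit function is a one-player regularized Nikaido--Isoda function \cite{HK}; see \cite{RCJ} for a related use in nonconvex games. The outer loop combines Krasnosel'ski\u{\i}--Mann averaging with Halpern's anchoring \cite{Hal}. The averaging in Theorem \ref{thm:avg} is in the spirit of discrete gradient methods \cite{MQR}. The lower bounds use the chain and hidden-bump constructions of \cite{NY}, and the simulation of adaptive queries by Gaussian vectors \cite{Chewi,DEM}.

\section{Preliminaries}

\subsection{Notation}
We write $\nm{\cdot}$ for the Euclidean and operator norms, $\omega=(\theta,\phi)\in\R^n\times\R^n$ for the state, and $\nabla_{\theta\theta},\nabla_{\theta\phi},\nabla_{\phi\phi}$ for Hessian blocks. The symbols $\nabla_\theta$ and $\nabla_\phi$ always refer to the first and second argument. Constants in $O(\cdot)$ are universal.

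\subsection{Problem Definition}
One player minimizes $f(\theta,\phi)$ over $\theta$ and the other minimizes $g(\theta,\phi)$ over $\phi$. The game is zero-sum if $g=-f$. As in \cite{LP}, the goal is a \emph{stationary point}, that is, a zero of
\[
F(\omega)=(\nabla_\theta f(\omega),\ \nabla_\phi g(\omega)).
\]
Such a point is a Nash equilibrium if each cost is convex in its owner's strategy, which we do not assume.

\begin{assumption}\label{as}
There are $\ell\ge0$ and $0<\sigma\le\beta$ such that each $h\in\{f,g\}$ is $C^2$ and, at every point, $\nm{\nabla_{\theta\theta}h}\le\ell$, $\nm{\nabla_{\phi\phi}h}\le\ell$, and all singular values of $\nabla_{\theta\phi}h$ lie in $[\sigma,\beta]$.
\end{assumption}

Unequal positive bounds $L_{\theta\theta},L_{\phi\phi}$ reduce to $\ell=\sqrt{L_{\theta\theta}L_{\phi\phi}}$ by a rescaling $(c\theta,\phi/c)$, which leaves the mixed block unchanged. The class is not confined to a neighborhood of a bilinear game. For example, take $f=\theta^\top Q(\omega)\phi$ on $\R^2\times\R^2$, where $Q(\omega)$ is the rotation by $\delta\log(1+\nm\omega^2)$. Its diagonal blocks are $O(\delta)$, while its mixed block $Q(\omega)+O(\delta)$ turns through every angle.

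A \emph{query} returns the values and full gradients of $f$ and $g$ at one point. In a zero-sum game the gradients carry the same information as $F$. In a general-sum game $F$ alone does not suffice: a bilinear game then amounts to a linear system without access to the transpose, which needs $\Omega(n)$ products even at condition number one \cite{DEM}.

We use Hadamard's theorem \cite[\S5.3]{OR}: a $C^1$ map $P:\R^n\to\R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Under Assumption \ref{as}, it follows that each of the maps $P=\nabla_\theta h(\theta,\cdot)$ and $P=\nabla_\phi h(\cdot,\phi)$ is a bijection with
\begin{equation}\label{eq:bilip}
\sigma\nm{x-y}\le\nm{P(x)-P(y)}\le\beta\nm{x-y}.
\end{equation}

\section{Level $-1$ Gradient Play}

For a state $\omega=(\theta,\phi)$ and a step size $\eta>0$, the reasoning map is
\[
R(\theta',\phi')=\big(\theta-\eta\nabla_\theta f(\theta,\phi'),\ \phi-\eta\nabla_\phi g(\theta',\phi)\big).
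\]
Lv.$k$ GP moves to $\omega^{(k)}=R^k(\omega)$. An \emph{SPPM step} from $\omega$ is a fixed point $\omega^+$ of $R$. By \eqref{eq:bilip}, $R$ is a bijection, so $\omega^{(k)}$ is defined for every integer $k$.

\begin{theorem}\label{thm:levels}
Let Assumption \ref{as} hold.

(a) If $\eta\notin[1/\beta,1/\sigma]$, the SPPM step exists and is unique. For $k\ge0$,
\begin{align*}
\nm{\omega^{(k)}-\omega^+}&\le(\eta\beta)^k\nm{\omega-\omega^+}&&\text{if }\eta<1/\beta,\\
\nm{\omega^{(-k)}-\omega^+}&\le(\eta\sigma)^{-k}\nm{\omega-\omega^+}&&\text{if }\eta>1/\sigma.
\end{align*}

(b) If $\eta>1/\sigma$, $\ell\le\sigma$ and $0<\epsilon\le1$, then a point within $\epsilon\nm{\omega-\omega^+}$ of $\omega^+$ can be computed with $O\big(\frac{\beta}{\sigma-1/\eta}\log\frac2\epsilon\big)$ queries.

(c) For each $\eta\in[1/\beta,1/\sigma]$, some game satisfying Assumption \ref{as} has a state with no SPPM step.
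\end{theorem}

The first line of (a) is the argument of \cite[Theorem 4.1]{LP} with a better constant. The second line and (b) allow arbitrarily large steps. For all $\eta\ge2/\sigma$ the cost is $O(\frac\beta\sigma\log\frac2\epsilon)$.

Level $-1$ is special because it does not depend on $\eta$. It is the point $T(\omega)=(\theta',\phi')$ defined by
\begin{equation}\label{eq:T}
\nabla_\theta f(\theta,\phi')=0,\qquad\nabla_\phi g(\theta',\phi)=0.
\end{equation}
Each player picks the strategy that makes the opponent's current strategy stationary.

\subsection{Level 2 Play as an Approximation of Level $-1$}

The equations \eqref{eq:T} are nonlinear and need not be monotone. We solve them by running Lv.2 GP on auxiliary games, for which we need a global rate.

\begin{lemma}\label{lem:lv2}
Let $h(x,y)$ be $C^2$ with $\mu I\preceq\nabla_{xx}h\preceq LI$, $\mu I\preceq-\nabla_{yy}h\preceq LI$ and $\nm{\nabla_{xy}h}\le\beta$, where $\mu>0$. If $\eta L+\eta^2\beta^2\le1$, then a step of Lv.2 GP on $\min_x\max_yh$ multiplies the squared distance to the saddle point by at most $1-\eta\mu$.
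\end{lemma}

Given $\theta$ and a guess $y$ for $\phi'$, consider the zero-sum game
\begin{equation}\label{eq:aux}
\min_v\max_u\ \ f(\theta,v)-f(u,v)-\sigma\nm{u-\theta}^2+2\sigma\nm{v-y}^2 .
\end{equation}
Here $v$ tries to leave the first player with no profitable deviation $u$. One \emph{round} runs $\lceil25\beta/\sigma\rceil$ steps of Lv.2 GP on \eqref{eq:aux} with step size $1/(7\beta)$, starting from $(v,u)=(y,\theta)$, and replaces $y$ by the last $v$.

Given a guess $\xi$ for $T(\omega)$, the procedure $\mathrm{Refine}(\omega,\xi)$ applies $140$ rounds to the second block of $\xi$. It treats the first block in the same way, using $g$ with the roles of the players exchanged. We have not optimized the constants.

\begin{lemma}\label{lem:refine}
Under Assumption \ref{as} with $\ell\le\sigma$, the procedure uses $O(\beta/\sigma)$ queries, and
\[
\nm{\mathrm{Refine}(\omega,\xi)-T(\omega)}\le\tfrac14\nm{\xi-T(\omega)}\qquad\text{for all }\omega,\xi .
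\]
\end{lemma}

\section{Convergence Property}

We first remove the linearization from \cite[Theorem 5.1]{LP}. The next two theorems concern a zero-sum game with $f\in C^2$ and any $\eta>0$. They do not require Assumption \ref{as}.

\begin{theorem}\label{thm:sppm}
Let $\omega^*$ be a stationary point in a product $X\times Y$ of convex sets, and let $s,w\ge0$. Suppose that throughout $X\times Y$,
\begin{align*}
\nm{I-\eta\nabla_{\theta\theta}f}&\le\rho_\theta,&\nm{I+\eta\nabla_{\phi\phi}f}&\le\rho_\phi,\\
\nm{\nabla_\theta f(\theta^*,\phi)}&\ge s\nm{\phi-\phi^*},&\nm{\nabla_\phi f(\theta,\phi^*)}&\ge s\nm{\theta-\theta^*},\\
\nm{\nabla_{\theta\theta}f(\theta,\phi)-\nabla_{\theta\theta}f(\theta,\phi^*)}&\le w,&\nm{\nabla_{\phi\phi}f(\theta,\phi)-\nabla_{\phi\phi}f(\theta^*,\phi)}&\le w.
\end{align*}
Then every SPPM step with $\omega,\omega^+\in X\times Y$ satisfies
\[
(1+\eta^2s^2-\eta w)\,\nm{\omega^+-\omega^*}^2\le\rho_\theta^2\nm{\theta-\theta^*}^2+\rho_\phi^2\nm{\phi-\phi^*}^2 .
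\]
\end{theorem}

\begin{remark}
As $X\times Y$ shrinks to $\omega^*$, one can let $w\to0$ and $s\to\sigma_{\min}(\nabla_{\theta\phi}f(\omega^*))$, which recovers the rate \eqref{eq:LP}. For $f=a(\theta)+\theta^\top B\phi+c(\phi)$ with arbitrary $C^2$ functions $a,c$, one has $w=0$ and $s=\sigma_{\min}(B)$ globally. Under Assumption \ref{as} one may take $s=\sigma$, $w=2\ell$ and $\rho_\theta=\rho_\phi=1+\eta\ell$. If $\sigma>\ell$, every SPPM trajectory therefore converges linearly once $\eta>4\ell/(\sigma^2-\ell^2)$.
\end{remark}

The loss $\eta w$ can be avoided if each player averages the effect of the opponent's move along its own move. For $\Delta=(u,v)$ and $t\in[0,1]$, put
\[
K_t(\Delta)=\begin{pmatrix}\nabla_\theta f(\theta+tu,\phi+v)-\nabla_\theta f(\theta+tu,\phi)\\ \nabla_\phi f(\theta,\phi+tv)-\nabla_\phi f(\theta+u,\phi+tv)\end{pmatrix}.
\]
SPPM moves to $\omega+\Delta$ with $\Delta=-\eta(F(\omega)+K_0(\Delta))$. \emph{Averaged SPPM} moves to $\omega+\Delta$ with
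\begin{equation}\label{eq:avg}
\Delta=-\eta\Big(F(\omega)+\int_0^1K_t(\Delta)\,dt\Big).
\end{equation}
The two methods coincide when the coupling is bilinear.

\begin{theorem}\label{thm:avg}
Suppose that $\nm{I-\eta\nabla_{\theta\theta}f}\le\rho$, $\nm{I+\eta\nabla_{\phi\phi}f}\le\rho$ and $\sigma_{\min}(\nabla_{\theta\phi}f)\ge\sigma\ge0$ everywhere, and that $\rho^2<1+\eta^2\sigma^2$. Then \eqref{eq:avg} has a solution at every $\omega$, and every solution satisfies
\[
\nm{F(\omega+\Delta)}^2\le\frac{\rho^2}{1+\eta^2\sigma^2}\,\nm{F(\omega)}^2 .
\]
Every trajectory converges linearly to a stationary point.
\end{theorem}

The factor is attained by $f=\frac\mu2(\theta^2-\phi^2)+\sigma\theta\phi$ with $\rho=|1-\eta\mu|$.

These two theorems count implicit steps. To count gradients we return to general-sum games and to the map $T$, which is Lipschitz with constant $q=\ell/\sigma$. Iterating $T$ with relative error of order $1-q$ would cost an extra factor $\log\frac1{1-q}$. Algorithm \ref{alg} avoids it by carrying a forecast $\xi$ of $T(\omega)$ along with the state and refining it only once per step.

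\begin{algorithm}[h]
\caption{Level $-1$ gradient play}\label{alg}
\KwIn{initial state $\omega_0$, number of stages $J$, constant $q\le1$}
$\omega\leftarrow\omega_0$,\quad $\xi\leftarrow\omega_0$\;
\For{$j=1,\dots,J$}{
$\alpha\leftarrow2^{-j}$,\quad $\tau\leftarrow\max\{\alpha,1-q\}$\;
\For{$i=1,\dots,\lceil13/\tau\rceil$}{
$\Delta\leftarrow\frac12\big((1-\alpha)\xi+\alpha\omega_0-\omega\big)$\;
$\omega\leftarrow\omega+\Delta$\;
$\xi\leftarrow\mathrm{Refine}\big(\omega,\ \xi+\Delta/(1-\alpha)\big)$\;
}}
\Return{$\omega,\xi$}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption \ref{as} hold, let $\omega_0$ be arbitrary, and set $q=\ell/\sigma$.

(a) If $\sigma>\ell$, the game has a unique stationary point $\omega^*$. For $0<\epsilon\le1$, Algorithm \ref{alg} with $J=\lceil\log_2\frac4{(1-q)\epsilon}\rceil$ returns $\omega$ with $\nm{\omega-\omega^*}\le\epsilon\nm{\omega_0-\omega^*}$. The number of queries is
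\[
O\Big(\frac{\beta}{\sigma-\ell}\,\log\frac2\epsilon\Big).
\]

(b) If $\sigma=\ell$ and some stationary point lies within distance $D$ of $\omega_0$, then for $0<\epsilon\le\sigma D$ a point with $\nm F\le\epsilon$ can be found with $O\big(\frac{\beta D}\epsilon+\frac\beta\sigma\log\frac\beta\sigma\big)$ queries.
\end{theorem}

Liu and Pavel leave games with more players for future work. The theorem extends to those in which each player is dominated by a different opponent.

\begin{corollary}\label{cor}
Let players $i=1,\dots,p$ have strategies $x_i\in\R^n$ and $C^2$ costs $f_i$, and let $\pi$ be a permutation without fixed points. Suppose that, everywhere, $\nabla_{i\pi(i)}f_i$ has singular values in $[\sigma,\beta]$, $\nm{\nabla_{\pi(i)\pi(i)}f_i}\le\sigma$, and $\nm{\nabla_{ij}f_i}\le\Lambda_{ij}$ for $j\ne\pi(i)$. Put $\Lambda_{i\pi(i)}=0$. If $\nm\Lambda\le\ell<\sigma$, then Theorem \ref{thm:main}(a) holds with queries counted per player.
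\end{corollary}

\section{Lower Bounds}

The following bounds hold for every randomized algorithm that makes at most $N$ queries and outputs a point $\hat\omega$. No linear-span restriction is imposed. We take $\omega_0=0$.

\begin{theorem}\label{thm:lower}
Fix such an algorithm and $D>0$. In each case below there is a zero-sum game that satisfies Assumption \ref{as}, has a stationary point $\omega^*$ with $\nm{\omega^*}\le D$, and has the stated property. The dimension is suitably large in (a) and (b), and arbitrary in (c).

(a) If $\sigma>\ell$ and $\kappa=\beta/(\sigma-\ell)\ge2$, then $\nm{\hat\omega-\omega^*}\ge\frac D2e^{-2N/\kappa}$ with probability at least $3/4$.

(b) If $\sigma=\ell$, $0<\epsilon\le\sigma D/16$ and $N\le\beta D/(16\epsilon)$, then $\nm{F(\hat\omega)}>\epsilon$ with probability at least $3/4$.

(c) If $\sigma<\ell$, then $\nm{F(\hat\omega)}\ge(\ell-\sigma)D/85$ with probability at least $1-(N+1)2^{-n}$.
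\end{theorem}

By (a), relative accuracy $\epsilon$ requires $\frac\kappa2\ln\frac1{2\epsilon}$ queries. Thus Theorem \ref{thm:main}(a) is optimal up to a universal constant for all $\kappa\ge2$ and $\epsilon\le1/4$. In this range, nonlinear general-sum games are no harder than the quadratic zero-sum games used in the proof. By (b), the leading term of Theorem \ref{thm:main}(b) is also optimal.

\section{Conclusion and Future Work}

The benefit of interaction that Liu and Pavel found near a stationary point holds globally. Negative levels turn it into a first-order method with optimal complexity throughout the range $\sigma>\ell$, $\kappa\ge2$. Two questions remain. Theorem \ref{thm:avg} also covers games in which favorable curvature compensates for a weaker interaction, and we do not determine their gradient complexity. Negative levels also need a square interaction matrix, so players of unequal dimension will require another idea.

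\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:levels}}
\begin{proof}
(a) By \eqref{eq:bilip}, $R$ is $\eta\beta$-Lipschitz and $R^{-1}$ is $(\eta\sigma)^{-1}$-Lipschitz. The two maps have the same fixed points. Apply Banach's theorem to the one that is a contraction.

(b) This part uses Lemmas \ref{lem:refine} and \ref{lem:outer}, which are proved independently below. The point $R^{-1}(a,b)=(\theta',\phi')$ solves
\[
\nabla_\theta f(\theta,\phi')=(\theta-a)/\eta,\qquad\nabla_\phi g(\theta',\phi)=(\phi-b)/\eta .
\]
These are the equations \eqref{eq:T} for costs that differ from $f,g$ by known linear functions, and such costs still satisfy Assumption \ref{as}. Hence Lemma \ref{lem:refine} reduces the error of any guess for $R^{-1}(a,b)$ by a factor of four with $O(\beta/\sigma)$ queries. Apply Lemma \ref{lem:outer} with $S=R^{-1}$, $q=1/(\eta\sigma)$ and $\omega_0=\omega$, and note that $\sigma(1-q)=\sigma-1/\eta$.

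(c) Take $f=g=\ip\theta\phi/\eta$. The SPPM equations read $\theta^++\phi^+=\theta$ and $\theta^++\phi^+=\phi$. They have no solution if $\theta\ne\phi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lv2}}
\begin{proof}
Let $z=(x,y)$ be the current point, $\bar z$ its level 1 state, $z^+$ its level 2 state, and $z^*$ the saddle point. Then
\[
z-z^+=\eta\big(\nabla_xh(x,\bar y),\,-\nabla_yh(\bar x,y)\big),\qquad\nm{z^+-\bar z}\le\eta\beta\nm{\bar z-z}.
\]
Expanding $h(\cdot,\bar y)$ at $x$ and $h(\bar x,\cdot)$ at $y$ gives
\begin{align*}
h(\bar x,\bar y)-h(x^*,\bar y)&\le\ip{\nabla_xh(x,\bar y)}{\bar x-x^*}+\tfrac L2\nm{\bar x-x}^2-\tfrac\mu2\nm{x-x^*}^2,\\
h(\bar x,y^*)-h(\bar x,\bar y)&\le\ip{-\nabla_yh(\bar x,y)}{\bar y-y^*}+\tfrac L2\nm{\bar y-y}^2-\tfrac\mu2\nm{y-y^*}^2 .
\end{align*}
The left sides sum to $h(\bar x,y^*)-h(x^*,\bar y)\ge0$. Multiply the sum by $2\eta$ and use
\[
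2\ip{z-z^+}{\bar z-z^*}=\nm{z-z^*}^2-\nm{z^+-z^*}^2+\nm{z^+-\bar z}^2-\nm{\bar z-z}^2 .
\]
The result is $\nm{z^+-z^*}^2\le(1-\eta\mu)\nm{z-z^*}^2-(1-\eta L-\eta^2\beta^2)\nm{\bar z-z}^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:refine}}
\begin{proof}
A step of Lv.2 GP on \eqref{eq:aux} uses at most six queries, which gives the cost. By symmetry it suffices to treat the second block. Dividing $f,\ell,\beta$ by $\sigma$ does not change the iterates, so assume $\sigma=1$ and $\ell\le1$.

\emph{A merit function.} Let $\phi'$ be as in \eqref{eq:T} and put $p(v)=\nabla_\theta f(\theta,v)$. Then $p(\phi')=0$, and $\nm{p(v)}\ge\nm{v-\phi'}$ by \eqref{eq:bilip}. Define
\[
\Psi(v)=\max_u\big\{f(\theta,v)-f(u,v)-\nm{u-\theta}^2\big\},
\]
and let $u(v)$ be the maximizer. The function of $u$ in braces has Hessian between $-3I$ and $-I$. At $u=\theta$ it has value $0$ and gradient $-p(v)$. Expanding it at $\theta$ and at $u(v)$ gives, respectively,
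\begin{equation}\label{eq:psi}
\tfrac16\nm{p(v)}^2\le\Psi(v)\le\tfrac12\nm{p(v)}^2,\qquad\Psi(v)\le\tfrac32\nm{u(v)-\theta}^2 .
\end{equation}
The value of \eqref{eq:aux} is $E(y)=\min_v\{\Psi(v)+2\nm{v-y}^2\}$. From $\Psi(\phi')=0$ and $\Psi(v)\ge\frac16\nm{v-\phi'}^2$ we obtain
\begin{equation}\label{eq:E}
\tfrac2{13}\nm{y-\phi'}^2\le E(y)\le2\nm{y-\phi'}^2 .
\end{equation}

\emph{One round.} The objective of \eqref{eq:aux} has $v$-Hessian between $2I$ and $6I$, and mixed Hessian of norm at most $\beta$. So Lemma \ref{lem:lv2} applies with $\mu=1$, $L=6$ and $\eta=1/(7\beta)$.

Let $(v^*,u^*)$ be the saddle point and $d=\nm{v^*-y}$. Then $u^*=u(v^*)$ and $E(y)=\Psi(v^*)+2d^2$. Stationarity in $v$ reads
\[
4(v^*-y)=\nabla_\phi f(u^*,v^*)-\nabla_\phi f(\theta,v^*),
\]
so $\nm{u^*-\theta}\le4d$ by \eqref{eq:bilip}. With \eqref{eq:psi} this gives $E(y)\le26d^2$. It also shows that the starting point $(y,\theta)$ has squared distance at most $17d^2$ from $(v^*,u^*)$.

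Since $e^{-25/7}<1/34$, the round returns $y'$ with $\nm{y'-v^*}^2\le d^2/2$. Therefore
\[
E(y')\le\Psi(v^*)+2\nm{v^*-y'}^2\le E(y)-d^2\le\tfrac{25}{26}E(y).
\]
By \eqref{eq:E}, $140$ rounds multiply $\nm{y-\phi'}^2$ by at most $13e^{-140/26}<1/16$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sppm}}
\begin{proof}
Translate so that $\omega^*=0$. Put $a=\nabla_\theta f(0,\phi^+)$ and $b=\nabla_\phi f(\theta^+,0)$. The SPPM equations can be written as
\[
\theta^++\eta a=\int_0^1\big(I-\eta\nabla_{\theta\theta}f(t\theta,\phi^+)\big)\theta\,dt,\qquad
\phi^+-\eta b=\int_0^1\big(I+\eta\nabla_{\phi\phi}f(\theta^+,t\phi)\big)\phi\,dt .
\]
Add the squared norms and use $\nm a^2+\nm b^2\ge s^2\nm{\omega^+}^2$:
\begin{equation}\label{eq:sum}
(1+\eta^2s^2)\nm{\omega^+}^2+2\eta\big(\ip a{\theta^+}-\ip b{\phi^+}\big)\le\rho_\theta^2\nm\theta^2+\rho_\phi^2\nm\phi^2 .
\end{equation}
Let $M=f(\theta^+,\phi^+)-f(\theta^+,0)-f(0,\phi^+)+f(0,0)$. The function $f(\cdot,\phi^+)-f(\cdot,0)$ has gradient $a$ at $0$ and Hessian of norm at most $w$ on $X$. Hence $|M-\ip a{\theta^+}|\le\frac w2\nm{\theta^+}^2$. In the same way, $|M-\ip b{\phi^+}|\le\frac w2\nm{\phi^+}^2$. The second term on the left of \eqref{eq:sum} is therefore at least $-\eta w\nm{\omega^+}^2$.
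\end{proof}

\subsection{Proof of Theorem \ref{thm:avg}}
\begin{proof}
Write $\bar K=\int_0^1K_t\,dt$ and $M=f(\theta+u,\phi+v)-f(\theta+u,\phi)-f(\theta,\phi+v)+f(\theta,\phi)$. By the fundamental theorem of calculus, the two blocks contribute $M$ and $-M$ to $\ip{\bar K(\Delta)}\Delta$. Thus
\begin{equation}\label{eq:skew}
\ip{\bar K(\Delta)}\Delta=0\qquad\text{for all }\Delta .
\end{equation}
The continuous map $\Delta\mapsto\Delta+\eta(F(\omega)+\bar K(\Delta))$ therefore has nonnegative inner product with $\Delta$ on the sphere $\nm\Delta=\eta\nm{F(\omega)}$. By Brouwer's theorem it has a zero.

Fix any solution $\Delta$. Put $F_0=F(\omega)$, $F_1=F(\omega+\Delta)$ and $V=\int_0^1\nm{K_t-\bar K}^2dt$. We have $\nm{K_t}\ge\sigma\nm\Delta$, by Hadamard's theorem if $\sigma>0$ and trivially otherwise. By \eqref{eq:avg} and \eqref{eq:skew}, $\eta^2\nm{F_0}^2=\nm\Delta^2+\eta^2\nm{\bar K}^2$. Hence $\nm\Delta\le\eta\nm{F_0}$, and
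\begin{equation}\label{eq:before}
\eta^2(\nm{F_0}^2+V)=\nm\Delta^2+\eta^2\int_0^1\nm{K_t}^2dt\ge(1+\eta^2\sigma^2)\nm\Delta^2 .
\end{equation}

The first block of $F_1-F_0-K_t$ equals $A_tu$, where
\[
A_t=\int_0^t\nabla_{\theta\theta}f(\theta+ru,\phi)\,dr+\int_t^1\nabla_{\theta\theta}f(\theta+ru,\phi+v)\,dr
\]
is an average of values of $\nabla_{\theta\theta}f$. Likewise the second block equals $-C_tv$, where $C_t$ is an average of values of $\nabla_{\phi\phi}f$. Consequently $\nm{\Delta-\eta(F_1-F_0-K_t)}\le\rho\nm\Delta$. By \eqref{eq:avg}, the vector on the left is $-\eta(F_1-(K_t-\bar K))$. Squaring and integrating over $t$ gives
\begin{equation}\label{eq:after}
\eta^2(\nm{F_1}^2+V)\le\rho^2\nm\Delta^2 .
\end{equation}

Let $\gamma=\rho^2/(1+\eta^2\sigma^2)<1$. By \eqref{eq:before} and \eqref{eq:after}, $\nm{F_1}^2+V\le\gamma(\nm{F_0}^2+V)$, so $\nm{F_1}^2\le\gamma\nm{F_0}^2$. Since $\nm\Delta\le\eta\nm{F_0}$, the steps of any trajectory decay geometrically. Its limit is stationary by continuity.
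\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

\begin{lemma}\label{lem:outer}
Let $S$ be a $q$-Lipschitz self-map of a Euclidean space, $q\le1$, with a fixed point $\omega^*$ such that $\nm{\omega_0-\omega^*}\le D$. Run Algorithm \ref{alg} with any procedure satisfying $\nm{\mathrm{Refine}(\omega,\xi)-S\omega}\le\frac14\nm{\xi-S\omega}$. The output satisfies
\[
\nm{\omega-S\omega}\le4\cdot2^{-J}D,\qquad\nm{\xi-S\omega}\le2^{-J}D,
\]
and the procedure is called $O(2^J)$ times. If $q<1$, $0<\epsilon\le1$ and $J=\lceil\log_2\frac4{(1-q)\epsilon}\rceil$, then $\nm{\omega-\omega^*}\le\epsilon D$ and the number of calls is $O(\frac1{1-q}\log\frac2\epsilon)$.
\end{lemma}

\begin{proof}
In the stage with parameter $\alpha$, define
\[
G(\omega)=\omega-(1-\alpha)S\omega-\alpha\omega_0,\qquad e=(1-\alpha)(\xi-S\omega),\qquad V=\nm{G(\omega)}^2+4\nm e^2 .
\]

\emph{One step.} Primes denote values after the step. Write $G=G(\omega)$, $X=G'-G$ and $s=G-e$, so that $\Delta=-s/2$. We have $\Delta-X=(1-\alpha)(S\omega'-S\omega)$ and $(1-\alpha)^2q^2\le1-\tau$. Hence $\nm{\Delta-X}^2\le(1-\tau)\nm\Delta^2$, that is,
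\[
\nm X^2+\ip sX+\tfrac\tau4\nm s^2\le0 .
\]
Using also $2\ip eX\le\frac12\nm X^2+2\nm e^2$, $\nm s^2\ge\frac12\nm G^2-\nm e^2$ and $\tau\le1$, we get
\begin{align*}
\nm{G'}^2&=\nm G^2+2\ip sX+2\ip eX+\nm X^2\\
&\le\nm G^2-\nm X^2-\tfrac\tau2\nm s^2+2\ip eX\\
&\le(1-\tfrac\tau4)\nm G^2-\tfrac12\nm X^2+\tfrac52\nm e^2 .
\end{align*}
The guess passed to Refine satisfies $(1-\alpha)\big(\xi+\frac\Delta{1-\alpha}-S\omega'\big)=e+X$. Therefore
\[
4\nm{e'}^2\le\tfrac14\nm{e+X}^2\le\tfrac12\nm e^2+\tfrac12\nm X^2 .
\]
Adding the last two displays gives $V'\le(1-\frac\tau4)\nm G^2+3\nm e^2\le(1-\frac\tau4)V$. Since $e^{-13/4}<1/25$, a whole stage divides $\sqrt V$ by at least $5$.

\emph{Change of stage.} The map $(1-\alpha)S$ is $(1-\alpha)$-Lipschitz, and $G(\omega^*)=\alpha(\omega^*-\omega_0)$. Thus $\alpha\nm{\omega-\omega^*}\le\nm{G(\omega)-G(\omega^*)}\le\nm{G(\omega)}+\alpha D$. It follows that
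\begin{equation}\label{eq:anchor}
\alpha\nm{\omega_0-S\omega}\le\alpha D+\alpha\nm{\omega-\omega^*}\le\nm{G(\omega)}+2\alpha D .
\end{equation}
We claim that $\sqrt V\le5\alpha D$ at the start of each stage, and hence $\sqrt V\le\alpha D$ at its end. Initially $\alpha=\frac12$ and $G=e=\frac12(\omega_0-S\omega_0)$ has norm at most $D$, so $\sqrt V\le\sqrt5D\le5\alpha D$.

Halving $\alpha$ adds $\frac\alpha2(\omega_0-S\omega)$ to $G$ and multiplies $e$ by $\frac{1-\alpha/2}{1-\alpha}\le\frac32$. By \eqref{eq:anchor}, the new $\nm G$ is at most $\frac32\nm G+\alpha D$. So the new $\sqrt V$ is at most $\frac32\sqrt V+\alpha D\le5\cdot\frac\alpha2D$. This proves the claim.

\emph{Output.} At the end $\alpha=2^{-J}$. By \eqref{eq:anchor}, $\nm{\omega-S\omega}\le\nm G+\alpha\nm{\omega_0-S\omega}\le4\alpha D$. Also $\nm{\xi-S\omega}\le2\nm e\le\alpha D$. Stage $j$ makes at most $14/\tau\le14\cdot2^j$ calls.

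If $q<1$, then $\nm{\omega-\omega^*}\le\nm{\omega-S\omega}/(1-q)\le\epsilon D$ for the stated $J$. The stages with $2^j\le\frac1{1-q}$ make at most $\frac{28}{1-q}$ calls in total. There are at most $4+\log_2\frac1\epsilon$ other stages, and each makes at most $\frac{14}{1-q}$ calls.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The fixed points of $T$ are exactly the stationary points. Let $T(\theta_i,\phi_i)=(\theta_i',\phi_i')$ for $i=1,2$. By \eqref{eq:bilip} and \eqref{eq:T},
\[
\sigma\nm{\phi_1'-\phi_2'}\le\nm{\nabla_\theta f(\theta_1,\phi_2')}=\nm{\nabla_\theta f(\theta_1,\phi_2')-\nabla_\theta f(\theta_2,\phi_2')}\le\ell\nm{\theta_1-\theta_2}.
\]
Similarly $\sigma\nm{\theta_1'-\theta_2'}\le\ell\nm{\phi_1-\phi_2}$. So $T$ is $q$-Lipschitz.

(a) Banach's theorem gives existence and uniqueness. Combine Lemmas \ref{lem:refine} and \ref{lem:outer} with $S=T$ and $D=\nm{\omega_0-\omega^*}$, and use $\sigma(1-q)=\sigma-\ell$.

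(b) Run Algorithm \ref{alg} with $J=\lceil\log_2(8\sigma D/\epsilon)\rceil$. This takes $O(\beta D/\epsilon)$ queries and gives $\nm{\omega-T\omega}\le\epsilon/(2\sigma)$ and $\nm{\xi-T\omega}\le\epsilon/(8\sigma)$. By \eqref{eq:T}, $\nm{F(T\omega)}\le\ell\nm{T\omega-\omega}\le\epsilon/2$.

Now repeat $\xi\leftarrow\mathrm{Refine}(\omega,\xi)$ a further $\lceil\log_4(\beta/\sigma)\rceil$ times, so that $\nm{\xi-T\omega}\le\epsilon/(8\beta)$. The map $F$ is Lipschitz with constant $\beta+\ell\le2\beta$, so $\nm{F(\xi)}\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $T(x)_{\pi(i)}$ be the unique value of block $\pi(i)$ that makes $\nabla_if_i$ vanish when the other blocks are those of $x$. The fixed points of $T$ are the stationary points. As above,
\[
\sigma\nm{T(x)_{\pi(i)}-T(y)_{\pi(i)}}\le\sum_j\Lambda_{ij}\nm{x_j-y_j}.
\]
Summing squares over $i$ shows that $T$ is $(\ell/\sigma)$-Lipschitz. As a function of $(x_i,x_{\pi(i)})$, the cost $f_i$ has diagonal Hessian blocks of norm at most $\sigma$, because $\Lambda_{ii}\le\ell$. So the proof of Lemma \ref{lem:refine} applies to each block of $T$ and uses $O(\beta/\sigma)$ gradients of $f_i$. Lemma \ref{lem:outer} completes the proof.
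\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of (a)]
\emph{The game.} Let $e_1,\dots,e_{2m}$ be the standard basis of $\R^{2m}$. Let $P$ exchange $e_{2j-1}$ and $e_{2j}$ for $j\le m$. Let $Q$ exchange $e_{2j}$ and $e_{2j+1}$ for $j<m$, with $Qe_1=Qe_{2m}=0$. Both matrices are symmetric and tridiagonal, $P$ is orthogonal, and $\nm Q\le1$. With $a=\frac{\beta+\sigma}2$ and $b=\frac{\beta-\sigma}2$, the matrix $aP+bQ$ therefore has singular values in $[\sigma,\beta]$.

Identify $\R^n$ with the $2m\times d$ matrices under the Frobenius inner product, and fix a unit vector $u\in\R^d$. The zero-sum game
\[
f_0(\theta,\phi)=\ip\theta{(aP+bQ)\phi}+\tfrac\ell2\ip\theta{Q\theta}+\tfrac\ell2\ip\phi{Q\phi}-c\,\ip{e_1u^\top}{\theta+\phi}
\]
satisfies Assumption \ref{as}. Put
\[
r=\frac{b+\ell}a=1-\frac{2(\sigma-\ell)}{\beta+\sigma},\qquad x=\frac ca\sum_{j=1}^m(-r)^{j-1}e_{2j}.
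\]
Then $(aP+(b+\ell)Q)x=ce_1$, so the stationary point is $\theta=\phi=xu^\top$. Since $\kappa\ge2$, we have $1>r\ge\frac{\kappa-1}{\kappa+1}\ge e^{-4/\kappa}$.

Let $x_{>N}$ be the part of $x$ on the coordinates beyond $N$. Choose $m>N$ so large that
\[
\frac{\nm{x_{>N}}^2}{\nm x^2}=\frac{r^{2\lfloor N/2\rfloor}-r^{2m}}{1-r^{2m}}\ge\frac{r^N}2 .
\]
Choose $c$ so that $2\nm x^2=D^2$, and let $d=16m(2N+2)$. The algorithm is run on $f(\theta,\phi)=f_0(U^\top\theta,U^\top\phi)$, where $U$ is a Haar-distributed orthogonal map of $\R^n$.

\emph{Revealing $U$ gradually.} Condition on the algorithm's random bits. Let $Z_1,\dots,Z_{2N+2}$ be independent standard Gaussian $2m\times d$ matrices. We maintain a subspace $\mathcal V$, initially zero, on which $U$ has been revealed. Given the past, $U$ is a uniformly random isometry from $\mathcal V^\perp$ onto $(U\mathcal V)^\perp$. By invariance of Haar measure, this remains true when we reveal the image or the preimage of a vector determined by the past.

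The algorithm names at most $2N+2$ vectors: two per query and two in its output. Suppose the $i$th vector is not in $U\mathcal V$. Its normalized component orthogonal to $U\mathcal V$ has a preimage that is uniform on the unit sphere of $\mathcal V^\perp$. We realize this preimage as the normalized projection of $Z_i$ onto $\mathcal V^\perp$, which enlarges $\mathcal V$ to $\mathcal V+\R Z_i$.

Once both vectors of a query are processed, their preimages lie in $\mathcal V$. They determine the value and the two partial gradients of $f_0$. We add these two gradients to $\mathcal V$ and sample their images under $U$ from the conditional law, which answers the query. After the output we sample the rest of $U$. This generates $U$ and the transcript with the correct joint law.

\emph{What the algorithm can reach.} Let $\mathcal Y\subset\R^d$ be the span of all rows of all the $Z_i$. Let $\mathcal W_t$ be the space of matrices whose rows of index greater than $t$ lie in $\mathcal Y$. These spaces increase with $t$ and contain every $Z_i$. Moreover $e_1u^\top\in\mathcal W_1$, and $P,Q$ map $\mathcal W_t$ into $\mathcal W_{t+1}$.

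By induction, $\mathcal V\subset\mathcal W_t$ after $t$ queries. Hence both blocks of $\hat\omega$ have preimages in $\mathcal W_N$, and
\[
\nm{\hat\omega-\omega^*}^2\ge2\nm{x_{>N}}^2\operatorname{dist}(u,\mathcal Y)^2\ge\tfrac12r^ND^2\operatorname{dist}(u,\mathcal Y)^2 .
\]
The law of $\mathcal Y$ is rotation invariant and $\dim\mathcal Y\le2m(2N+2)=d/8$. So the squared norm of the projection of $u$ onto $\mathcal Y$ has mean at most $1/8$. By Markov's inequality, $\operatorname{dist}(u,\mathcal Y)^2\ge\frac12$ with probability at least $3/4$.

On this event $\nm{\hat\omega-\omega^*}\ge\frac D2r^{N/2}\ge\frac D2e^{-2N/\kappa}$. By averaging, some fixed $U$ gives this bound with probability at least $3/4$ over the algorithm's random bits.
\end{proof}

\begin{proof}[Proof of (b)]
Put $\delta=8\epsilon/D\le\sigma/2$ and apply (a) with $\sigma-\delta$ in place of $\ell$. Then $\kappa=\beta/\delta\ge2$ and $N\le\kappa/2$. The game is quadratic. The off-diagonal part of its Hessian has singular values at least $\sigma$, and the diagonal part has norm at most $\sigma-\delta$. So, with probability at least $3/4$,
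\[
\nm{F(\hat\omega)}\ge\delta\nm{\hat\omega-\omega^*}\ge\frac{\delta D}{2e}=\frac{4\epsilon}e>\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
Let $\chi(x)=\max\{0,1-\nm x^2\}^3$. This function is $C^2$, with $\nm{\nabla\chi}\le2$ and $\nm{\nabla^2\chi}\le6$. For a unit vector $u\in\R^n$, the Hessian of $\ip ux\chi(x)$ thus has norm at most $10$. Put $r=D/6$ and $\gamma=(\ell-\sigma)r/10$, and define
\[
\bar f(\theta,\phi)=\tfrac\sigma2\nm{\theta+\phi}^2+\gamma\ip u\theta,\qquad
f_z(\theta,\phi)=\bar f(\theta,\phi)-\gamma\ip u{\theta-z}\,\chi\Big(\frac{\theta-z}r\Big).
\]
The subtracted term has Hessian of norm at most $10\gamma/r=\ell-\sigma$, so $f_z$ satisfies Assumption \ref{as}. The point $(z,-z)$ is stationary, and its norm is at most $D$ if $\nm z\le4r$.

Where $\nm{\theta-z}\ge r$, the value and gradient of $f_z$ agree with those of $\bar f$. There $\nabla_\theta f_z-\nabla_\phi f_z=\gamma u$, so $\nm F\ge\gamma/\sqrt2\ge(\ell-\sigma)D/85$.

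Draw $z$ uniformly from a maximal $2r$-separated subset of the ball of radius $4r$. By comparing volumes, this set has at least $2^n$ points. The open balls of radius $r$ around them are disjoint.

Fix the algorithm's random bits and run it on $\bar f$ for at most $N$ queries. The first blocks of its queries and output meet at most $N+1$ of these balls. Unless the ball around $z$ is among them, the run on $f_z$ is identical and the output has $\nm{F(\hat\omega)}\ge(\ell-\sigma)D/85$. Averaging over the random bits and over $z$ yields a fixed $z$ with the stated property.
\end{proof}

\end{document}
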